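# Privacy-preserving Stacking with Near-optimal Privacy Cost for Any Number of Feature Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving stacking fits a logistic regression model to each of $K$ feature groups and then combines the models. Every record is used $K$ times, so the privacy budget is usually divided among the groups in advance. In this paper, we instead train all groups jointly, with an exponential mechanism that allocates the budget by itself. For features in the unit ball, all $K$ models are learned under $\epsilon$-differential privacy from a number of samples that is bounded independently of both $K$ and the dimension. No feature importance has to be supplied. When importance is supplied, our guarantee implies and improves that of Yao et al. We also prove a lower bound that matches our privacy cost up to logarithmic factors, and up to a constant for equal groups of moderate dimension. Finally, we give a learning guarantee for the whole stack.

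## 1 Introduction

Differential privacy [Dwork et al., 2006] allows an organization to publish a model trained on sensitive records, at the price of extra samples. Yao et al. [2019] proposed to reduce this price by stacking [Wolpert, 1992]. Their method, PST-F, splits the $d$ features into $K$ groups, trains a private low-level model on each group, and combines the predictions with a high-level model. Their main theorem bounds the number of samples needed by each low-level model.

That theorem leaves three questions. First, the bound is linear in the dimension and depends on importance weights fixed before the data are seen. Can these restrictions be removed? Second, how many samples does feature partitioning actually require? Third, what can be guaranteed for the combined model? Yao et al. state the last question as future work.

The privacy cost of a *single* convex model is by now well understood (Section 2.2), so the difficulty lies in sharing the budget among $K$ models. Suppose that $\|\mathbf x\|\le1$ and that each group has $d_0=d/K$ features. Each low-level model should come within $\alpha$ of the best model of norm at most $B$ on its group. Let $r=B^2/\alpha\ge1$. Table 1 lists the privacy cost, meaning the part of the sample size that depends on $\epsilon$.

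| Method | Privacy cost, in units of $B/(\alpha\epsilon)$ |
|---|---|
| PST-F with equal importance | $d+B$ |
| Best single-model tools, budget split evenly | $K(d_0\wedge r)$ |
| The same tools, applied to the sum of the $K$ losses | $\sqrt K\,(d_0\wedge r)$ |
| **This paper, upper and lower bound** | $\sqrt{(d_0\wedge r)(d\wedge r)}+\big(\sqrt K\wedge B/\alpha\big)$ |

*Table 1: Logarithmic factors are omitted. The two middle rows are explained in Section 2.3. The factor omitted in the last row depends on neither $K$ nor $d$.*

The first three rows grow without bound as groups are added, and the last row does not. For $B\ge1$, any number of models can be learned for the cost of one high-dimensional model, up to a factor $\log(B/(\alpha\delta))$, where $\delta$ is the failure probability.

The last row is a special case of our main theorem (Theorem 5). That theorem allows groups with different dimensions, norms and accuracies, and it includes the setting of PST-F. Its main tool is a mechanism for solving many convex problems on the same records (Theorem 3). Theorem 6 gives the lower bound, and Theorem 8 compares the whole private stack with an ideal non-private stack. The paper is theoretical and reports no experiments.

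**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The sigmoid is $\sigma$, and the logistic loss is $\ell(s,y)=\log(1+e^{-ys})$ for $y\in\{\pm1\}$. The Huber function is $\psi(s)=s^2/2$ for $|s|\le1$ and $\psi(s)=|s|-1/2$ otherwise. The letters $c$ and $C$ without subscripts denote positive absolute constants.

## 2 Related Works

### 2.1 Differential Privacy

**Definition 1** ([Dwork et al., 2006]). A mechanism $M$ is $\epsilon$-differentially private if $\Pr[M(\mathcal D)\in E]\le e^\epsilon\Pr[M(\mathcal D')\in E]$ for every event $E$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record.

We use only this pure form of privacy. Our method is an exponential mechanism [McSherry and Talwar, 2007] and draws on three earlier ideas. Hardt and Talwar [2010] adapted noise to the geometry of the sensitivity set. Steinke and Ullman [2016] and Dagan and Kur [2022] controlled the largest error of many queries without a union bound, the latter by using noise of bounded support. Blocki et al. [2013] and Kasiviswanathan et al. [2013] limited sensitivity by Lipschitz extension.

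### 2.2 Privacy-preserving Logistic Regression and Stacking

PST-F extends the objective perturbation of Chaudhuri et al. [2011]. It takes importance weights $q_k$ with $\sum_kq_k=1$, scales the $k$th group to have norm at most $q_k$, and perturbs each of the $K$ objectives.

**Proposition 1** ([Yao et al., 2019, Theorem 5]). *Let $\mathbf v_k$ be a reference model for group $k$, and let $a_k=q_k\|\mathbf v_k\|$. With a suitably tuned quadratic regularizer, the $k$th model of PST-F has expected loss at most that of $\mathbf v_k$ plus $\alpha$, with probability at least $1-\delta$, when*

$$n>C\max\Big\{\frac{a_k^2\log(1/\delta)}{\alpha^2},\ \frac{a_k\,d\log(d/(K\delta))}{q_kK\alpha\epsilon},\ \frac{a_k^2}{\alpha\epsilon}\Big\}.\tag{1}$$

For one model, the exponential mechanism has privacy cost $O(Bd/(\alpha\epsilon))$, which is optimal for general convex Lipschitz losses [Bassily et al., 2014]. Asi et al. [2021] and Lowy [2026] give near-optimal population bounds under pure privacy.

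For linear predictors, random projection reduces the dimension [Kasiviswanathan and Jin, 2016; Nguyen et al., 2020; Bassily et al., 2022]. In work on approximate privacy, Arora et al. [2022] show that dimension $\tilde O(B^2/\alpha)$ suffices for smooth losses. Combining their projection with the exponential mechanism gives cost $\tilde O(B(d\wedge r)/(\alpha\epsilon))$ for one model. We regard this single-model upper bound as known.

### 2.3 Learning Many Models from the Same Records

Running the single-model method with budget $\epsilon/K$ gives the second row of Table 1. Alternatively, one can run one exponential mechanism on the sum of the losses. This sum has sensitivity $O(B\sqrt K)$, which gives the third row.

Bun et al. [2016] show that privately learning many concepts can require a sample size polynomial in their number. Ullman [2015] answers many convex minimization queries under approximate privacy, at a cost that depends on the size of the data universe. Neel [2025] studies regressions with shared features and many outcomes. His bounds for very many outcomes are free of their number, but they use approximate privacy and treat either the features or the labels as public. We protect the entire record.

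## 3 Privacy-preserving Ensemble with a Shared Budget

Write $\mathbf x=(\mathbf x_{(1)},\dots,\mathbf x_{(K)})$ with $\mathbf x_{(k)}\in\mathbb R^{d_k}$. The *profile* of $\mathbf x$ is the vector $(\|\mathbf x_{(k)}\|)_k$. All records have profiles in a public compact set $\mathcal Q\subset[0,\infty)^K$. We assume that $\mathcal Q$ contains a strictly positive vector and is closed under decreasing coordinates. We also assume that it is *quadratically convex* [Donoho et al., 1990], meaning that $\{(q_k^2)_k:\mathbf q\in\mathcal Q\}$ is convex. There are two main examples.

- **Given importance.** $\mathcal Q=\prod_k[0,q_k]$, the normalization of PST-F.
- **No importance.** $\mathcal Q=\{\mathbf q\ge0:\|\mathbf q\|\le1\}$, the usual normalization $\|\mathbf x\|\le1$.

Records are drawn i.i.d. from an arbitrary distribution on this domain. Each group has a center $\mathbf u_k$, a radius $B_k>0$ and an accuracy $\alpha_k\in(0,1]$. Its loss and excess loss are

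$$L_k(\mathbf w)=\mathbb E\,\ell(\mathbf w^\top\mathbf x_{(k)},y),\qquad \mathcal E_k(\mathbf w)=L_k(\mathbf w)-\min_{\|\mathbf v\|\le B_k}L_k(\mathbf u_k+\mathbf v).$$

We put

$$b_k=\frac{B_k}{\alpha_k},\qquad \kappa=\max_{\mathbf q\in\mathcal Q}\max_kb_kq_k,\qquad R=\max_{\mathbf q\in\mathcal Q}\sum_kb_k^2q_k^2,\qquad \Lambda=\log\frac{2+R}{\delta}.$$

### 3.1 Solving Many Convex Problems Jointly

For each $k$, let $\pi_k$ be a log-concave probability density on a convex body $\Theta_k$. Let $f_k(\cdot\,;\mathcal D)\ge0$ be a continuous convex score on $\Theta_k$, where $|\mathcal D|=n$. We call the scores *admissible* if, for all neighbors $\mathcal D,\mathcal D'$, there are $\mathbf q,\mathbf q'\in\mathcal Q$ such that

$$|f_k(\theta;\mathcal D)-f_k(\theta;\mathcal D')|\le b_k(q_k+q_k')/n\quad\text{for all }k\text{ and }\theta.$$

The goal is to make all $K$ scores small. Define the norm $\|\boldsymbol\lambda\|_*=\max_{\mathbf q\in\mathcal Q}\sum_kb_kq_k|\lambda_k|$.

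> **Algorithm 1** BEM: Barrier exponential mechanism.
>
> **Require:** budget $\epsilon$, data set $\mathcal D$, densities $\pi_k$, scores $f_k$.
>
> 1. Set $\beta=n\epsilon/8$.
> 2. For $\mathbf z\in\mathbb R^K$, define
> $$V(\mathbf z)=\max_{\boldsymbol\lambda\ge0,\ \|\boldsymbol\lambda\|_*\le\beta}\ \sum_k\big[\lambda_k(z_k-5)+4\log(1+\lambda_k)\big],\qquad W(\mathbf z)=V(\mathbf z)+\frac\beta\kappa\max_k(z_k-5)_+.$$
> 3. **Return** $(\theta_1,\dots,\theta_K)$ drawn with density proportional to $e^{-W(f_1(\theta_1),\dots,f_K(\theta_K))}\prod_k\pi_k(\theta_k)$.

Without the constraint $\|\boldsymbol\lambda\|_*\le\beta$, the function $V$ would be a sum of logarithmic barriers that keep every score below 5. The constraint replaces this sum by a Lipschitz function, which ensures privacy. The maximizing $\lambda_k$ acts as the share of the budget given to problem $k$, and it is zero whenever that problem's score is at most 1.

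**Proposition 2.** *If the scores are admissible, Algorithm 1 is $\epsilon$-differentially private. Its output density is log-concave.*

**Theorem 3.** *Fix $\mathcal D$ and $\delta\in(0,1)$. Let $A$ contain every $k$ with $\max f_k>1$. For $k\in A$, let $c_k\ge1$ satisfy*

$$0<\pi_k(f_k\le1)\le e^{c_k}\,\pi_k(f_k\le1/2).$$

*If*

$$\beta\ge10\max_{\mathbf q\in\mathcal Q}\sum_{k\in A}b_kq_kc_k+\kappa\log(2/\delta),$$

*then $\max_kf_k(\theta_k)\le6$ with probability at least $1-\delta$.*

The algorithm is given neither $A$ nor the $c_k$. Problems outside $A$ cost nothing, and there is no $\log K$ term.

### 3.2 Feature Partitioning with Learned Importance

Algorithm 2 calls BEM twice. The first call decides how many dimensions each group receives, so that groups with small typical norm receive few. The second call fits the models in these dimensions.

> **Algorithm 2** PST-J: Joint training of the low-level models.
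>
> **Require:** $\epsilon$, $\delta$, $\mathcal Q$, $\{\mathbf u_k,B_k,\alpha_k\}$, and $2n$ records.
>
> 1. Split the records by position into $\mathcal D_1$ and $\mathcal D_2$, each of size $n$.
> 2. Run BEM with budget $\epsilon$ on $\mathcal D_1$ to obtain $t_k\in[(d_k+1)^{-1/2},1]$. Use $\pi_k(t)\propto t^{-3}e^{-1/t^2}$ and
> $$f_k(t)=\frac1{n\alpha_k}\sum_{(\mathbf x,y)\in\mathcal D_1}\psi\big((t-d_k^{-1/2})_+B_k\|\mathbf x_{(k)}\|\big).$$
> 3. Set $m_k=d_k\wedge\lceil4t_k^{-2}+48\Lambda\rceil$. If $m_k=d_k$, let $\Phi_k=I$. Otherwise draw $\Phi_k\in\mathbb R^{m_k\times d_k}$ with independent $\mathcal N(0,1/m_k)$ entries.
> 4. Let $\tilde{\mathbf x}_{(k)}$ be the projection of $\Phi_k\mathbf x_{(k)}$ onto the centered ball of radius $2\|\mathbf x_{(k)}\|$. On $\Theta_k=\{\boldsymbol\theta\in\mathbb R^{m_k}:\|\boldsymbol\theta\|\le2B_k\}$, define
> $$\hat J_k(\boldsymbol\theta)=\frac1n\sum_{(\mathbf x,y)\in\mathcal D_2}\ell\big(\mathbf u_k^\top\mathbf x_{(k)}+\boldsymbol\theta^\top\tilde{\mathbf x}_{(k)},y\big).$$
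> 5. Run BEM with budget $\epsilon$ on $\mathcal D_2$ to obtain $\boldsymbol\theta_k\in\Theta_k$. Use uniform $\pi_k$ and $f_k=(\hat J_k-\min\hat J_k)/(8\alpha_k)$.
> 6. **Return** $\mathbf w_k=\mathbf u_k+\Phi_k^\top\boldsymbol\theta_k$ for $k=1,\dots,K$.

As in PST-F, the outputs are ordinary linear models on the original features.

**1). Privacy Guarantee.**

**Theorem 4.** *Algorithm 2 is $\epsilon$-differentially private.*

**2). Learning Performance Guarantee.** Define the effective dimension of group $k$ at norm $s$, and the total cost, by

$$\rho_k(s)=d_k\wedge\Big(\frac{B_k^2s^2}{\alpha_k}+\Lambda\Big),\qquad N=\max_{\mathbf q\in\mathcal Q}\ \sum_{k:\,b_kq_k\ge1}b_kq_k\,\rho_k(q_k).$$

**Theorem 5.** *Let $\delta\le1/8$ and*

$$n\ge C\Big(\kappa^2\log\frac1\delta+\frac{N+\kappa\log(1/\delta)}{\epsilon}\Big).\tag{2}$$

*Then for each $k$, Algorithm 2 gives $\mathcal E_k(\mathbf w_k)\le352\alpha_k$ with probability at least $1-8\delta$. If also $n\ge C\min\{R,\kappa^2\log K\}$, then all $K$ inequalities hold together with probability at least $1-8\delta$.*

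Running the algorithm with $\alpha_k/352$ and $\delta/8$ gives accuracy $\alpha_k$ and confidence $1-\delta$.

The quantity $N$ is the cost of the worst *single* profile in $\mathcal Q$. Thus the bound charges nothing extra when the profile is unknown or varies between records.

**Remark 1** (Comparison with Proposition 1). With given importance, $\mathbf u_k=\mathbf 0$, $B_k=\|\mathbf v_k\|$ and $\alpha_k=\alpha$, we have

$$N\le\sum_k\frac{a_k}{\alpha}\min\Big\{\frac dK,\ \frac{a_k^2}\alpha+\Lambda\Big\}.$$

Suppose that (1) holds for all groups. Multiplying its middle condition by $q_k$ and summing gives

$$n\epsilon>C\sum_k\frac{a_k}\alpha\cdot\frac dK\log\frac d{K\delta}.$$

So (1) implies (2), up to the constant. If (1) holds only for some groups, the same argument applies to Algorithm 2 run on those groups. The new bound caps the dimension, makes $\log(1/\delta)$ additive, and removes the term $a_k^2/(\alpha\epsilon)$.

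**Remark 2** (Computation). Bassily et al. [2014] sample from a density proportional to $e^{-F}$ on a convex body, for convex Lipschitz $F$, to within a factor $e^{\pm\eta}$. The time is polynomial in the dimension, the Lipschitz constant times the diameter, and $1/\eta$. After rescaling, our domains are products of unit balls and our Lipschitz constants are polynomial in $n\epsilon$ and $d$. Using budget $\epsilon/2$ and $\eta=(\epsilon\wedge1)/4$ preserves $\epsilon$-privacy and at most doubles the failure probability. Hence, in both main examples, Algorithm 2 reduces to polynomially many explicit convex programs. As for PST-F, these are assumed to be solved exactly.

**3). Optimality.** Define

$$N^-=\max_{\mathbf q\in\mathcal Q}\ \max_{t\ge1}\ t\sum_{k:\,b_kq_k\ge t}\min\Big\{d_k,\ \frac{B_k^2q_k^2}{\alpha_k}+1\Big\}.$$

**Theorem 6.** *Let $\mathbf u_k=\mathbf 0$, $\kappa\ge1$ and $\delta\le1/3$. Suppose that an $\epsilon$-differentially private algorithm maps $n$ records to vectors $\mathbf w_k\in\mathbb R^{d_k}$ of arbitrary norm. Suppose also that $\Pr[\mathcal E_k(\mathbf w_k)\le\alpha_k/400]\ge1-\delta$ for each $k$ and every distribution on the domain. Then*

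$$n\ge c\,\frac{N^-+\kappa\log(1/\delta)}{\epsilon}.$$

*Moreover, $N\le\Lambda(1+\log\kappa)N^-$.*

For given importance and equal groups with $a_k=a\ge\alpha$, we get $N^-=K\frac a\alpha\min\{d_0,a^2/\alpha+1\}$. This is within a constant of $N$ whenever $a^2/\alpha\ge d_0\wedge\Lambda$. Without importance we obtain the last row of Table 1.

**Corollary 7.** *Let $\|\mathbf x\|\le1$, $d_k=d_0$, $\mathbf u_k=\mathbf 0$, $B_k=B$, $\alpha\le(1\wedge B)/400$ and $\delta\le1/3$. Put $r=B^2/\alpha$ and*

$$T(s)=\frac B{\alpha\epsilon}\Big[\sqrt{(d_0\wedge r)(d\wedge r)}+s\Big(\sqrt K\wedge\frac B\alpha\Big)+\log\frac1\delta\Big].$$

*To obtain $\max_k\mathcal E_k(\mathbf w_k)\le\alpha$ with probability $1-\delta$ under $\epsilon$-differential privacy, $c\,T(1)$ samples are necessary, and*

$$C\Big[\frac{B^2\log(1/\delta)}{\alpha^2}+T\Big(d_0\wedge\log\frac B{\alpha\delta}\Big)\Big]$$

*samples are sufficient. In particular:*

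*(i) For all $K$ and $d$, the privacy term is $O\big(B^2(B+\log\frac B{\alpha\delta})/(\alpha^2\epsilon)\big)$.*

*(ii) For $d\le r$, the privacy terms in both bounds are $\Theta\big(\frac B{\alpha\epsilon}(d/\sqrt K+\log\frac1\delta)\big)$.*

**Remark 3** (Sample partitioning). Yao et al. favored feature partitioning over sample partitioning on the basis of two upper bounds. Under sample partitioning, each low-level model uses all features and $n/K$ records. For $d\le r$, Corollary 7 with one group shows that this requires $n\ge cKBd/(\alpha\epsilon)$. At constant confidence, feature partitioning therefore has a privacy cost smaller by a factor of order $K^{3/2}$. As in their comparison, the two kinds of low-level model compete with different reference models.

### 3.3 Guarantee for the Whole Stack

Let $\mathbf u_k=\mathbf 0$. Assume that each $L_k$ attains its minimum over $\mathbb R^{d_k}$ at some $\mathbf v_k$ with $\|\mathbf v_k\|\le B_k$. With unlimited data and no privacy constraint, stacking would produce a predictor of the form

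$$s_{\mathbf h}(\mathbf x)=h_0+\sum_{k=1}^Kh_k\big(\sigma(\mathbf v_k^\top\mathbf x_{(k)})-\tfrac12\big).$$

For any predictor $s$, write $L(s)=\mathbb E\,\ell(s(\mathbf x),y)$. Put $G^2=1+\max_{\mathbf q\in\mathcal Q}\sum_k(1\wedge B_k^2q_k^2)$.

> **Algorithm 3** The whole stack.
>
> **Require:** disjoint data sets $\mathcal D^l$ and $\mathcal D^h$, radius $H$, accuracy $\gamma\in(0,1]$.
>
> 1. Run Algorithm 2 on $\mathcal D^l$ to obtain $\{\mathbf w_k\}$.
> 2. Let $p_k(\mathbf x)$ be $\mathbf w_k^\top\mathbf x_{(k)}$ clipped to $[-B_k\|\mathbf x_{(k)}\|,B_k\|\mathbf x_{(k)}\|]$. Let $\boldsymbol\zeta(\mathbf x)=(1,\sigma(p_1)-\frac12,\dots,\sigma(p_K)-\frac12)$.
> 3. Run Algorithm 2 on $\{(\boldsymbol\zeta(\mathbf x),y):(\mathbf x,y)\in\mathcal D^h\}$ to obtain $\mathbf w^h$. Use one group, profile set $[0,G]$, center $\mathbf 0$, radius $H$ and accuracy $\gamma$.
> 4. **Return** $\hat s(\mathbf x)=\boldsymbol\zeta(\mathbf x)^\top\mathbf w^h$.

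**Theorem 8.** *Algorithm 3 is $\epsilon$-differentially private. If both calls meet both sample size conditions of Theorem 5, then with probability at least $1-16\delta$,*

$$L(\hat s)\le\min_{\|\mathbf h\|\le H}\Big\{L(s_{\mathbf h})+14\sum_{k=1}^K|h_k|\sqrt{\alpha_k}\Big\}+352\gamma.$$

In the setting of Corollary 7, $G^2\le1+B^2$. Taking $\alpha_k=1\wedge(\gamma/H)^2$ brings the private stack within $O(\gamma)$ of every $s_{\mathbf h}$ with $\|\mathbf h\|_1\le H$. The total sample size is again bounded independently of $K$ and $d$. We do not claim that the rate in Theorem 8 is optimal.

### 3.4 Application to Transfer Learning

The centers $\mathbf u_k$ support hypothesis transfer between organizations, as in Yao et al. [2019]. The source runs Algorithm 2 with budget $\epsilon_{\rm src}$. The target then runs it on its own independent records with budget $\epsilon_{\rm tgt}$, using the source models as centers. Theorem 4 protects each data set at its own budget. Theorem 5 applies conditionally on the centers, and $B_k$ then bounds only the correction to the source model.

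## 4 Conclusion

In this paper, we determined the privacy cost of training linear logistic models on feature groups, up to logarithmic factors. The cost is attained without supplied importance weights, and for data in the unit ball it stays bounded as the number of groups and the dimension grow. We also bounded the loss of the whole stack. It remains open to close the logarithmic gap between $N$ and $N^-$, and to find the optimal rate for the whole stack.

## A Proof

**Notation.** We write $\mathrm{kl}(p\|p')$ for the relative entropy between Bernoulli laws. Quadratic convexity is used in the following form:

$$\text{if }\mathbf q\text{ is a random element of }\mathcal Q,\text{ then }\big(\sqrt{\mathbb Eq_k^2}\big)_k\in\mathcal Q.\tag{3}$$

In particular, $\bar q_k=(\mathbb E\|\mathbf x_{(k)}\|^2)^{1/2}$ defines a point $\bar{\mathbf q}\in\mathcal Q$. Its empirical versions $\hat{\mathbf q}_1$ and $\hat{\mathbf q}_2$, computed on $\mathcal D_1$ and $\mathcal D_2$, also lie in $\mathcal Q$.

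### A.1 Proposition 2

Replace one record. For each feasible $\boldsymbol\lambda$, the sum $\sum_k\lambda_kf_k$ changes by at most $2\|\boldsymbol\lambda\|_*/n\le2\beta/n$. Hence $V$ changes by at most $2\beta/n$. Each score changes by at most $2\kappa/n$, so the second term of $W$ also changes by at most $2\beta/n$. After normalization, the density changes by a factor of at most $e^{8\beta/n}=e^\epsilon$.

The function $W$ is convex and nondecreasing in each coordinate. Its composition with convex scores is therefore convex, and the density is log-concave. ∎

### A.2 Theorem 3

Let $\chi(\lambda)=5\lambda-4\log(1+\lambda)$, so that the objective in $V$ is $\sum_k[\lambda_kz_k-\chi(\lambda_k)]$. The derivative $\chi'(\lambda)=5-4/(1+\lambda)$ increases from 1 toward 5. The objective is strictly concave and the feasible set is compact and convex. So the maximizer $\boldsymbol\lambda(\mathbf z)$ is unique, and $\nabla V(\mathbf z)=\boldsymbol\lambda(\mathbf z)$.

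**Lemma 9.** *(a) If $z_k\le1$, then $\lambda_k(\mathbf z)=0$.*

*(b) If $\|\boldsymbol\lambda(\mathbf z)\|_*<\beta$, then $z_k<5$ for all $k$.*

*(c) As a function of $z_k$ alone, $\lambda_k$ is Lipschitz, and $0\le\partial\lambda_k/\partial z_k\le(1+\lambda_k^2)/2$ almost everywhere.*

*Proof.* (a) If $\lambda_k>0$, setting it to zero preserves feasibility and strictly increases the objective.

(b) Each $\lambda_k$ can be increased slightly, so optimality gives $z_k\le\chi'(\lambda_k)<5$.

(c) Let $\tilde{\boldsymbol\lambda}$ be the maximizer after $z_k$ is increased by $s>0$. Adding the two first-order optimality conditions gives

$$\sum_j\big(\chi'(\tilde\lambda_j)-\chi'(\lambda_j)\big)(\tilde\lambda_j-\lambda_j)\le s(\tilde\lambda_k-\lambda_k).$$

Every term on the left is nonnegative. Hence $0\le\chi'(\tilde\lambda_k)-\chi'(\lambda_k)\le s$. Since $\lambda_k$ is bounded, it is Lipschitz. Its derivative is at most $1/\chi''(\lambda_k)=(1+\lambda_k)^2/4\le(1+\lambda_k^2)/2$. ∎

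Let $\mu$ be the law obtained in Algorithm 1 by using $V$ in place of $W$. Under $\mu$, write $\boldsymbol\lambda$ for the maximizer at the random score vector.

**Lemma 10.** *For $k\in A$, we have $\mathbb E_\mu\lambda_k^2\le25c_k^2$.*

*Proof.* Condition on all $\theta_j$ with $j\ne k$. Let $U(s)$ be $V$ as a function of $z_k=s$, and let $\lambda(s)=U'(s)$. The conditional law of $f_k$ is proportional to $e^{-U(s)}\,dF(s)$, where $F(s)=\pi_k(f_k\le s)$.

Marginals of log-concave functions are log-concave [Prékopa, 1973]. Applied to $\pi_k(\theta)\mathbf 1\{f_k(\theta)\le s\}$, this shows that $\log F$ is concave. It is finite on $[1/2,\infty)$, and $\log F(1)-\log F(1/2)\le c_k$. So on $[1,\infty)$ the function $F$ is absolutely continuous, and the right derivative $(\log F)'$ is nonincreasing with values in $[0,2c_k]$. Therefore

$$F'(s)e^{-2c_ks}=(\log F)'(s)\cdot F(s)e^{-2c_ks}$$

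is a product of nonnegative nonincreasing functions there. It vanishes for large $s$. Thus, on $(1,\infty)$, the measure $dF$ is a nonnegative mixture of the measures $e^{2c_ks}\mathbf 1\{1<s<T\}\,ds$ over finite $T$.

Fix $T$, and let $d\nu=e^{2c_ks-U(s)}ds$ on $(1,T)$. We integrate by parts. The boundary term is nonpositive because $\lambda(1)=0$ and $\lambda(T)\ge0$. With Lemma 9(c),

$$\int\lambda^2d\nu\le\int(\lambda'+2c_k\lambda)\,d\nu\le\int\Big(\frac{1+\lambda^2}2+\frac{\lambda^2}4+4c_k^2\Big)d\nu.$$

Hence $\int\lambda^2d\nu\le(2+16c_k^2)\int d\nu\le25c_k^2\int d\nu$. This inequality is preserved by mixing over $T$, and $\lambda=0$ on $s\le1$. Averaging over the other coordinates finishes the proof. ∎

*Proof of Theorem 3.* By Lemma 9(a), $\lambda_k=0$ for $k\notin A$. Choose measurably a point $\mathbf q\in\mathcal Q$ that attains $\|\boldsymbol\lambda\|_*$. Cauchy–Schwarz, Lemma 10 and (3) give

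$$\mathbb E_\mu\|\boldsymbol\lambda\|_*\le\sum_{k\in A}b_k\sqrt{\mathbb E_\mu q_k^2}\cdot5c_k\le\beta/2.$$

By Markov's inequality and Lemma 9(b), $\mu(\max_kf_k<5)\ge1/2$.

The output law is $\mu$ reweighted by $\exp(-\frac\beta\kappa\max_k(f_k-5)_+)$. This weight has mean at least $1/2$ under $\mu$, and it is at most $e^{-\beta/\kappa}$ when $\max_kf_k>6$. The latter event thus has probability at most $2e^{-\beta/\kappa}\le\delta$. ∎

### A.3 Theorem 4

In step 2, $\pi_k$ is log-concave because $(3\log t+t^{-2})''=6t^{-4}-3t^{-2}>0$ for $t\le1$. The scores are convex. Each record contributes a number in $[0,b_k\|\mathbf x_{(k)}\|/n]$, so the scores are admissible.

In step 5, fix the matrices $\Phi_k$. The loss of one record has oscillation (maximum minus minimum) at most $4B_k\cdot2\|\mathbf x_{(k)}\|$ on $\Theta_k$. For any two functions $J,J'$, the functions $J-\min J$ and $J'-\min J'$ differ by at most the oscillation of $J-J'$. So these scores are admissible as well.

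If the replaced record is in $\mathcal D_1$, step 2 is private by Proposition 2, and the later steps are post-processing. If it is in $\mathcal D_2$, the matrices have the same law, and step 5 is private for every value of them. ∎

### A.4 Theorem 5

We need one lemma on uniform convergence and one on random projection.

**Lemma 11.** *For each record $z=(\mathbf x,y)$ and each $k$, let $\phi_{k,z}$ be a 1-Lipschitz function with $\phi_{k,z}(0)=0$, and let $\mathbf g_k(z)$ be a vector of norm at most $b_k\|\mathbf x_{(k)}\|$. For $n$ i.i.d. records, put*

$$\Delta_k=\sup_{\|\boldsymbol\vartheta\|\le1}\Big|\frac1n\sum_i\phi_{k,z_i}(\boldsymbol\vartheta^\top\mathbf g_k(z_i))-\mathbb E\,\phi_{k,z}(\boldsymbol\vartheta^\top\mathbf g_k(z))\Big|.$$

*If $\delta\le1/8$ and $n\ge C\kappa^2\log(1/\delta)$, then $\Pr[\Delta_k>1]\le\delta$ for each $k$. If also $n\ge C\min\{R,\kappa^2\log K\}$, then $\Pr[\max_k\Delta_k>1]\le\delta$.*

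*Proof.* Symmetrization and contraction [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] each cost a factor 2 in $L^2$ norm. With independent random signs $\varepsilon_i$, they give

$$\mathbb E\Delta_k^2\le16\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_i\mathbf g_k(z_i)\Big\|^2\le\frac{16b_k^2\bar q_k^2}n.$$

Thus $\mathbb E\Delta_k\le4\kappa/\sqrt n$ and $\mathbb E\max_k\Delta_k\le4\sqrt{R/n}$.

Replacing one record changes $\Delta_k$ and $\max_k\Delta_k$ by at most $2\kappa/n$. By McDiarmid's inequality, each exceeds its mean by $1/2$ with probability at most $e^{-n/(8\kappa^2)}$. This proves the first claim, and the second when $n\ge CR$. When $n\ge C\kappa^2\log K$, take a union bound over $k$. ∎

The second lemma concerns one group, so we drop the index $k$. Its proof matches the leading directions exactly, an idea from randomized low-rank approximation [Halko et al., 2011].

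**Lemma 12.** *Let $\Lambda\ge1$ and $48\Lambda\le m<d$. Let $\Phi$ and $\tilde{\mathbf x}$ be as in Algorithm 2, and put $J(\boldsymbol\theta)=\mathbb E\,\ell(\mathbf u^\top\mathbf x+\boldsymbol\theta^\top\tilde{\mathbf x},y)$.*

*(a) Except with probability $b^2\bar q^2e^{-\Lambda}$, we have $|J(\boldsymbol\theta)-L(\mathbf u+\Phi^\top\boldsymbol\theta)|\le\alpha$ for all $\|\boldsymbol\theta\|\le2B$.*

*(b) Except with probability $2e^{-\Lambda}$, some $\|\boldsymbol\theta\|\le2B$ satisfies $\mathcal E(\mathbf u+\Phi^\top\boldsymbol\theta)\le42\,\mathbb E\,\psi(B\|\mathbf x\|/\sqrt m)$.*

*Proof.* (a) The difference is at most $Y=2B\,\mathbb E_{\mathbf x}(\|\Phi\mathbf x\|-2\|\mathbf x\|)_+$. For fixed $\mathbf x\ne\mathbf 0$, let $Z=\|\Phi\mathbf x\|/\|\mathbf x\|$. Gaussian concentration gives $\Pr[Z>2+s]\le e^{-m(1+s)^2/2}\le e^{-m/2-ms}$ for $s\ge0$. Integrating, $\mathbb E(Z-2)_+^2\le2e^{-m/2}/m^2$. By Jensen's inequality,

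$$\mathbb EY^2\le8B^2\bar q^2e^{-m/2}/m^2\le B^2\bar q^2e^{-\Lambda}.$$

Markov's inequality proves (a).

(b) Let $\mathbf v$ minimize $L(\mathbf u+\mathbf v)$ over $\|\mathbf v\|\le B$. Put

$$\tau=B/\sqrt m,\qquad\omega(\mathbf x)=\max\{1,\tau\|\mathbf x\|\},\qquad S=\mathbb E\big[\mathbf x\mathbf x^\top/\omega(\mathbf x)\big],\qquad\Xi=\tau^2\operatorname{tr}S.$$

Then $\Xi=\mathbb E\min\{\tau^2\|\mathbf x\|^2,\tau\|\mathbf x\|\}\le2\,\mathbb E\,\psi(\tau\|\mathbf x\|)$, and $\mathbb E[\omega\mathbf 1\{\omega>1\}]\le\Xi$.

Consider the span of $\mathbf v$, $\nabla L(\mathbf u+\mathbf v)$ and the top $\lfloor\Lambda\rfloor$ eigenvectors of $S$. Its dimension $j$ is at most $3\Lambda\le m/16$. Let the columns of $U$ be an orthonormal basis of this span, and let $\Pi=I-UU^\top$. Then $\|\Pi S\Pi\|_{\rm op}\le\operatorname{tr}S/\Lambda$.

We use two Gaussian estimates.

- The least singular value of $\Phi U$ is below $1-\sqrt{j/m}-s$ with probability at most $e^{-ms^2/2}$ [Davidson and Szarek, 2001, Theorem II.13].
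- For a standard Gaussian vector $\mathbf g$ and $M\succeq0$, we have $\mathbf g^\top M\mathbf g\le2\operatorname{tr}M+3s\|M\|_{\rm op}$ except with probability $e^{-s}$. This follows from [Laurent and Massart, 2000, Lemma 1].

By the first estimate with $s=1/4$, the least singular value is at least $1/2$ except with probability $e^{-\Lambda}$. On that event, the least-norm solution of $(\Phi U)^\top\boldsymbol\theta=U^\top\mathbf v$ has $\|\boldsymbol\theta\|\le2B$.

The error $\mathbf e=\Phi^\top\boldsymbol\theta-\mathbf v$ equals $\Pi\Phi^\top\boldsymbol\theta$. Since $\Phi\Pi$ is independent of $\Phi U$, the conditional law of $\mathbf e$ given $\Phi U$ is $\mathcal N(0,\|\boldsymbol\theta\|^2\Pi/m)$. The second estimate with $s=\Lambda$ gives $\mathbf e^\top S\mathbf e\le4\tau^2\cdot5\operatorname{tr}S=20\Xi$, except with probability $e^{-\Lambda}$.

The first-order Taylor remainder of the logistic loss at increment $s$ is at most $\min\{s^2,|s|\}$. For every $\omega\ge1$, this is at most $s^2/\omega+\omega\mathbf 1\{\omega>1\}$. Since $\mathbf e$ is orthogonal to $\nabla L(\mathbf u+\mathbf v)$,

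$$L(\mathbf u+\mathbf v+\mathbf e)-L(\mathbf u+\mathbf v)\le\mathbf e^\top S\mathbf e+\Xi\le21\,\Xi.\qquad∎$$

*Proof of Theorem 5.* We first show that, for all $\mathbf q,\mathbf q',\mathbf q''\in\mathcal Q$,

$$\sum_{k:\,b_kq_k''\ge1}b_kq_k\,\rho_k(q_k')\le3N.\tag{4}$$

The function $N_k(s)=b_ks\rho_k(s)\mathbf 1\{b_ks\ge1\}$ is nonnegative, and $\rho_k$ is nondecreasing. So the $k$th term of (4) is at most $N_k(\max\{q_k,q_k',q_k''\})\le N_k(q_k)+N_k(q_k')+N_k(q_k'')$. Summing proves (4).

For $i=1,2$, let $A_i=\{k:b_k\hat q_{i,k}\ge1\}$. Then $|A_i|\le R$. By the bounds in A.3, the scores in the $i$th call of BEM satisfy $\max f_k\le b_k\hat q_{i,k}$. Hence $A_i$ can serve as the set $A$ in Theorem 3. Note also that $\Lambda\ge1$ and $Re^{-\Lambda}\le\delta$.

*Step 1: the dimensions are large enough.* Condition on the data, and put

$$c_k=\max\{1,\ d_k\wedge(B_k^2\hat q_{1,k}^2/\alpha_k)\}\le\rho_k(\hat q_{1,k}).$$

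If $t^{-2}\ge c_k$, then $f_k(t)\le1/2$. Indeed, either $t\le d_k^{-1/2}$ and the score is zero, or the bound follows from $\psi(s)\le s^2/2$.

Under $\pi_k$, the variable $t^{-2}$ has density proportional to $e^{-s}$ on $[1,d_k+1]$. Hence $\pi_k(f_k\le1/2)\ge e^{1-c_k}-e^{-d_k}\ge e^{-c_k}$. By Theorem 3, (2) and (4), we have $f_k(t_k)\le6$ for all $k$, except with probability $\delta$.

If $m_k<d_k$, then $4t_k^{-2}\le m_k<d_k$, and so $m_k^{-1/2}\le t_k/2\le t_k-d_k^{-1/2}$. Now apply Lemma 11 to the random sample $\mathcal D_1$, with $\phi_{k,z}(s)=\psi(\alpha_ks)/\alpha_k$ and the scalar $g_k=b_k\|\mathbf x_{(k)}\|$. Except with a further probability $\delta$,

$$\mathbb E\,\psi\big(B_k\|\mathbf x_{(k)}\|/\sqrt{m_k}\big)\le7\alpha_k\quad\text{whenever }m_k<d_k.\tag{5}$$

Here and in Step 4, Lemma 11 is used for one fixed $k$ to prove the first claim of the theorem, and for all $k$ to prove the second.

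*Step 2: the dimensions are not too large.* Condition on the data again. By Lemma 9(a), $W$ does not depend on $z_k$ while $z_k\le1$. So, given the other coordinates and the event $t_k^{-2}\ge c_k$, the law of $t_k$ is $\pi_k$ restricted to that event. The exponential tail gives $\Pr[t_k^{-2}>c_k+\Lambda]\le e^{-\Lambda}$. A union bound over $A_2$ shows that, except with probability $\delta$,

$$m_k\le d_k\wedge(4c_k+52\Lambda+1)\le57\rho_k(\hat q_{1,k})\quad\text{for all }k\in A_2.\tag{6}$$

*Step 3: each projection contains a good model.* Let $J_k$ be the population version of $\hat J_k$. We claim that

$$\sup_{\boldsymbol\theta\in\Theta_k}\big|J_k(\boldsymbol\theta)-L_k(\mathbf u_k+\Phi_k^\top\boldsymbol\theta)\big|\le\alpha_k,\qquad\min_{\boldsymbol\theta\in\Theta_k}\mathcal E_k(\mathbf u_k+\Phi_k^\top\boldsymbol\theta)\le294\alpha_k.\tag{7}$$

Both bounds are immediate when $m_k=d_k$. For the other groups, condition on the dimensions. By Lemma 12(a), the first bound fails for some group with probability at most $\sum_kb_k^2\bar q_k^2e^{-\Lambda}\le\delta$.

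If $b_k\bar q_k\le1$, the second bound holds at $\boldsymbol\theta=\mathbf 0$, because $\mathcal E_k(\mathbf u_k)\le B_k\bar q_k\le\alpha_k$. At most $R$ groups remain. For these it follows from Lemma 12(b) and (5), with total failure probability at most $2\delta$.

*Step 4: the second call finds good models.* Contracting $\{f_k\le1\}$ by a factor $1/2$ about a minimizer of $f_k$ maps it into $\{f_k\le1/2\}$. So Theorem 3 applies to the second call with $c_k=m_k$. By (6), (4) and (2), its condition on $\beta$ holds. Except with probability $\delta$, we get $\hat J_k(\boldsymbol\theta_k)\le\min\hat J_k+48\alpha_k$ for all $k$.

The sample $\mathcal D_2$ is independent of the matrices. Condition on the matrices only, and apply Lemma 11 with $\boldsymbol\vartheta=\boldsymbol\theta/(2B_k)$, $\mathbf g_k=b_k\tilde{\mathbf x}_{(k)}/2$ and

$$\phi_{k,z}(s)=\frac{\ell(\mathbf u_k^\top\mathbf x_{(k)}+4\alpha_ks,\,y)-\ell(\mathbf u_k^\top\mathbf x_{(k)},y)}{4\alpha_k}.$$

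Except with probability $\delta$, the function $\hat J_k-J_k$ stays within $4\alpha_k$ of its value at $\mathbf 0$. Hence $J_k(\boldsymbol\theta_k)\le\min J_k+56\alpha_k$.

With (7), this gives $\mathcal E_k(\mathbf w_k)\le(56+2+294)\alpha_k=352\alpha_k$. The four steps contribute failure probabilities $2\delta$, $\delta$, $3\delta$ and $2\delta$, which sum to $8\delta$. ∎

### A.5 Theorem 6

We build hard distributions for one group and then combine them by a private Fano argument (cf. [Hardt and Talwar, 2010; Acharya et al., 2021]). Rare points with large loss were used in non-private logistic lower bounds by Hazan et al. [2014].

The loss depends on a record only through $\boldsymbol\xi=y\mathbf x$, so we write $\ell(s)=\ell(s,1)$. For a law of $\boldsymbol\xi$, call $\mathbf w$ *good* if its loss exceeds the minimum over the ball of radius $a$ by at most $\alpha/400$.

**Lemma 13.** *Let $0<\alpha\le1\wedge a$. In each case below, there are $p\le\alpha/a$, a law $P_0$ on the unit ball of $\mathbb R^d$, and finitely many points $\boldsymbol\xi_\omega$ in that ball with the stated property. Here $P_\omega$ draws $\boldsymbol\xi_\omega$ with probability $p$ and otherwise draws from $P_0$.*

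*(a) There are two values of $\omega$, and no $\mathbf w\in\mathbb R^d$ is good for both laws.*

*(b) For any given integer $1\le m\le(d-1)\wedge(a^2/\alpha)$, every $\mathbf w\in\mathbb R^d$ is good for at most a fraction $e^{-m/288}$ of the laws.*

*Proof.* (a) Use only the first coordinate, and let $a'=1\wedge a$. Put mass $\alpha/(3a')$ at $a'/a$. Put mass $p=2\alpha/(3a)$ at $\xi_1=0$ or at $\xi_2=-1$. Put the remaining mass at 0.

Under $P_1$, the loss is decreasing in $w$. So any $w\le a/2$ is worse than $a$ by at least $\frac\alpha{3a'}(\ell(a'/2)-\ell(a'))\ge\alpha/24$, since $|\ell'|\ge1/4$ on $[0,1]$. Under $P_2$, the derivative on $w\ge0$ is at least $-\alpha/(6a)+\alpha/(3a)$. So any $w\ge a/2$ is worse than 0 by at least $\alpha/12$.

(b) Use the first $m+1$ coordinates, and write $\mathbf w=a(w_0,\mathbf w')$ on them. For $\boldsymbol\omega\in\{\pm1\}^m$, draw $\boldsymbol\xi$ as follows.

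- With probability $1/3$, let $\boldsymbol\xi=\frac{\sqrt\alpha}a(\eta,\mathbf 0)$, where $\eta\in\{\pm1\}$ and $\Pr[\eta=1]=\sigma(\sqrt\alpha/2)$.
- With probability $1/18$, let $\boldsymbol\xi=\frac{\sqrt\alpha}a(0,\boldsymbol\varepsilon)$, where $\boldsymbol\varepsilon$ is uniform on $\{\pm1\}^m$.
- With probability $p=\alpha/(12a)$, let $\boldsymbol\xi=\boldsymbol\xi_\omega=\frac12(-1,\boldsymbol\omega/\sqrt m)$.
- Otherwise, let $\boldsymbol\xi=\mathbf 0$.

All these points have norm at most 1. The reference model $\mathbf v=\frac a2(1,\boldsymbol\omega/\sqrt m)$ has norm at most $a$.

Write $\ell(s)=\log2-s/2+\varphi(s)$, where $\varphi(s)=\log\cosh(s/2)\le s^2/8$. The function $\varphi$ is convex, and $\varphi''\ge1/8$ on $[-3/2,3/2]$. Hence

$$\varphi(s)-\varphi(s_0)-\varphi'(s_0)(s-s_0)\ge\psi(s-s_0)/8\quad\text{for }|s_0|\le1/2.\tag{8}$$

We also use $\psi(ts)\ge t^2\psi(s)$ and $\psi(s)\ge t|s|-t^2/2$, both valid for $t\in[0,1]$.

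Suppose that $\boldsymbol\omega^\top\mathbf w'\le\sqrt m\,\|\mathbf w'\|/12$, and let $\Delta=|w_0-1/2|$. We bound the contribution of each component to $L(\mathbf w)-L(\mathbf v)$.

In the first component, $\mathbb E\eta=2\varphi'(\sqrt\alpha/2)$. By (8) with $s_0=\sqrt\alpha/2$, it contributes at least

$$\frac{\alpha\psi(\Delta)}{24}\ge\frac{\alpha\Delta}{48}-\frac\alpha{192}.$$

In the second component, Khintchine's inequality gives $\mathbb E|\boldsymbol\varepsilon^\top\mathbf w'|\ge\|\mathbf w'\|/2$. By Jensen's inequality and (8), $\mathbb E\varphi(\sqrt\alpha\,\boldsymbol\varepsilon^\top\mathbf w')\ge\alpha\psi(\|\mathbf w'\|)/32$. The corresponding value at $\mathbf v$ is at most $\alpha/32$. So it contributes at least

$$\frac\alpha{576}\big(\psi(\|\mathbf w'\|)-1\big)\ge\frac{\alpha\|\mathbf w'\|}{576}-\frac\alpha{384}.$$

In the third component, $\mathbf v^\top\boldsymbol\xi_\omega=0$ and $\ell(s)-\ell(0)\ge-s/2$. So it contributes at least

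$$\frac{pa}4\Big(w_0-\frac{\|\mathbf w'\|}{12}\Big)\ge\frac\alpha{96}-\frac{\alpha\Delta}{48}-\frac{\alpha\|\mathbf w'\|}{576}.$$

The three bounds sum to $\alpha/384>\alpha/400$. Thus every good $\mathbf w$ satisfies $\boldsymbol\omega^\top\mathbf w'>\sqrt m\,\|\mathbf w'\|/12$. For fixed $\mathbf w$, Hoeffding's inequality bounds the fraction of such $\boldsymbol\omega$ by $e^{-m/288}$. ∎

*Proof of Theorem 6.* Fix $\mathbf q\in\mathcal Q$ and $t\ge1$, and let $S=\{k:b_kq_k\ge t\}$. For $k\in S$, apply Lemma 13 with $a=a_k:=B_kq_k\ge\alpha_k$. Let $m=\lfloor(d_k-1)\wedge(a_k^2/\alpha_k)\rfloor$. Use part (b) if $m\ge288$, and part (a) otherwise. In the resulting family, every vector is good for at most a fraction $e^{-\nu_k}$ of the laws, where

$$\nu_k\ge\log2\quad\text{and}\quad\nu_k\ge c\min\{d_k,\ a_k^2/\alpha_k+1\}.$$

Choose the indices $\omega_k$ independently and uniformly. To generate a record, draw a uniform label $y$ and one uniform variable $Z\in[0,1]$ shared by all groups. For $k\in S$, let $\boldsymbol\xi_k=\boldsymbol\xi_{k,\omega_k}$ if $Z\le p_k$, and otherwise draw $\boldsymbol\xi_k$ from $P_{k,0}$. Set $\mathbf x_{(k)}=yq_k\boldsymbol\xi_k$ for $k\in S$, and $\mathbf x_{(k)}=\mathbf 0$ for $k\notin S$.

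The profile of this record lies in $\mathcal Q$. Also, $\mathcal E_k(\mathbf w_k)\le\alpha_k/400$ holds exactly when $q_k\mathbf w_k$ is good.

Every $p_k$ is at most $1/t$. So samples generated from two index vectors can be coupled to differ in at most $n/t$ records in expectation. On data sets that differ in $j$ records, the output laws have relative entropy at most $j\epsilon$. By joint convexity, the output laws for any two index vectors have relative entropy at most $n\epsilon/t$. This bounds the mutual information $I$ between the indices and the output. Independence of the indices and data processing now give

$$\frac{n\epsilon}t\ge I\big((\omega_k)_k;(\mathbf w_k)_k\big)\ge\sum_{k\in S}I(\omega_k;\mathbf w_k)\ge\sum_{k\in S}\mathrm{kl}\big(\tfrac23\,\big\|\,e^{-\nu_k}\big)\ge c\sum_{k\in S}\nu_k.$$

The last step holds because each term is at least both $\mathrm{kl}(\frac23\|\frac12)>0$ and $\frac23\nu_k-\log2$. Maximizing over $\mathbf q$ and $t$ yields $n\epsilon\ge cN^-$.

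Next, use only a group and a profile that attain $\kappa$, with Lemma 13(a). The same coupling gives $n\epsilon/\kappa\ge\mathrm{kl}(1-\delta\|\delta)\ge c\log(1/\delta)$. Averaging the two bounds proves the first claim.

Finally, fix $\mathbf q$, and let $e_k=\min\{d_k,B_k^2q_k^2/\alpha_k+1\}$. Then $\rho_k(q_k)\le\Lambda e_k$, and

$$\sum_{k:\,b_kq_k\ge1}b_kq_ke_k=\sum_{k:\,b_kq_k\ge1}e_k+\int_1^\kappa\sum_{k:\,b_kq_k\ge t}e_k\,dt\le(1+\log\kappa)N^-.\qquad∎$$

### A.6 Corollary 7

We apply Theorem 5 with accuracy $\alpha/352$ and failure parameter $\delta/8$, and Theorem 6 with accuracy $400\alpha$. These substitutions change the stated expressions only by constant factors. It therefore suffices to estimate $N$ and $N^-$ at a common accuracy $\alpha\le1\wedge B$. Here $\kappa=B/\alpha$ and $R=\kappa^2$.

For the upper bound, $\rho_k(q_k)\le(d_0\wedge rq_k^2)+(d_0\wedge\Lambda)$. The numbers $d_0\wedge rq_k^2$ have maximum at most $d_0\wedge r$ and sum at most $d\wedge r$. Also, at most $K\wedge\kappa^2$ groups have $\kappa q_k\ge1$. Two applications of Cauchy–Schwarz give

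$$N\le\kappa\Big[\sqrt{(d_0\wedge r)(d\wedge r)}+(d_0\wedge\Lambda)(\sqrt K\wedge\kappa)\Big].$$

For the lower bound, take an integer $1\le s\le K\wedge\kappa^2$. Put $q_k=s^{-1/2}$ on $s$ groups and $q_k=0$ on the rest, and let $t=\kappa/\sqrt s$. Then

$$N^-\ge\kappa\sqrt s\,\min\{d_0,\ r/s+1\}.$$

The choice $s=\lfloor K\wedge\kappa^2\rfloor$ gives $N^-\ge\kappa(\sqrt K\wedge\kappa)/\sqrt2$. Next, choose $s=1$ if $d_0\ge r$, and $s=K\wedge\lfloor r/d_0\rfloor$ otherwise. This is allowed because $r\le\kappa^2$. It gives $N^-\ge\kappa\sqrt{(d_0\wedge r)(d\wedge r)/2}$.

Claim (i) follows from $\sqrt{(d_0\wedge r)(d\wedge r)}\le r$. For claim (ii), the first term in the bracket of $T$ equals $d_0\sqrt K=d/\sqrt K$, and it dominates the second. ∎

### A.7 Theorem 8

Since $|\sigma(s)-\frac12|\le1\wedge|s|$, every meta-feature vector has norm at most $G$, whatever the low-level models are. A record of $\mathcal D^l$ affects the output only through step 1. A record of $\mathcal D^h$ affects only one input record of step 3. Privacy follows from Theorem 4.

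The first-order Taylor remainder of $\ell(\cdot,y)$ at $s_0$, evaluated at $s$, equals $\mathrm{kl}(\sigma(s_0)\|\sigma(s))$. Since $\nabla L_k(\mathbf v_k)=\mathbf 0$, Pinsker's inequality gives

$$\mathcal E_k(\mathbf w_k)=\mathbb E\,\mathrm{kl}\big(\sigma(\mathbf v_k^\top\mathbf x_{(k)})\,\big\|\,\sigma(\mathbf w_k^\top\mathbf x_{(k)})\big)\ge2\,\mathbb E\big(\sigma(\mathbf v_k^\top\mathbf x_{(k)})-\sigma(\mathbf w_k^\top\mathbf x_{(k)})\big)^2.$$

The clipping interval contains $\mathbf v_k^\top\mathbf x_{(k)}$, so clipping cannot increase this difference. By Theorem 5, with probability at least $1-8\delta$, every $k$ satisfies

$$\mathbb E\big|\sigma(p_k(\mathbf x))-\sigma(\mathbf v_k^\top\mathbf x_{(k)})\big|\le\sqrt{176\alpha_k}\le14\sqrt{\alpha_k}.$$

The loss is 1-Lipschitz, so $L(\mathbf h^\top\boldsymbol\zeta)\le L(s_{\mathbf h})+14\sum_{k=1}^K|h_k|\sqrt{\alpha_k}$ for every $\mathbf h$.

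Given the low-level models, the meta-records are i.i.d. A second application of Theorem 5 gives $L(\hat s)\le\min_{\|\mathbf h\|\le H}L(\mathbf h^\top\boldsymbol\zeta)+352\gamma$ with probability at least $1-8\delta$. Combining the two inequalities proves the theorem. ∎
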